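\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\size}{\mathsf{size}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}

\title{Nested Logit Estimation with Any Number of Nests:\\
Approximation Schemes and Optimal Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nested-logit log-likelihood is not jointly concave in the utility
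coefficients and the nest scales. Pham and Mai (2026) maximize it to additive
error $\eps$ with $O((1+C/\eps)^{L_f})$ convex programs, where $L_f$ is the
number of free scales and $C$ depends on the data and the parameter domain.
This is an approximation scheme when the number of nests is fixed. We
strengthen their result in two ways. First, we halve the exponent of $1/\eps$,
with an explicit constant that is independent of the attributes and the
coefficient domain, and without their relaxation-error assumption. Second, we
give approximation schemes for an unrestricted number of nests. For fixed
coefficients the log-likelihood is supermodular in the scales, so all scales can
be optimized together by submodular minimization. This yields a fully
polynomial-time scheme when the number $p$ of coefficients is fixed. When the
attributes and coefficients have bounded Euclidean norm and the scales are
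bounded away from zero, it yields a polynomial-time scheme with no restriction
on any dimension. Under the strong exponential time hypothesis, the constant
$1/2$ in our exponents $L_f/2$ and $p/2$ is optimal. Under the gap exponential
time hypothesis, so is the cost $2^{O(1/\eps^2)}$ of the last scheme for bounded
menus.
\end{abstract}

\section{Introduction}

Assortment, pricing, and transportation decisions rest on fitted choice models.
Nested logit (NL) is a standard model when the alternatives fall into groups of
close substitutes \citep{Train2009,DGT2014}. It has a vector of utility
coefficients and, for each nest, a scale (or dissimilarity) parameter. Its
log-likelihood is concave in the coefficients when the scales are held fixed
\citep{DK1993}. It is not concave in all parameters together, and local solvers
can stop at inferior estimates.

\citet{PM2026} recently gave a global guarantee for the joint problem, which to
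our knowledge is the best available. For $N$ observations, $J$ alternatives, $p$
coefficients, and $L_f$ free scales, they compute an estimate whose average
log-likelihood is within $\eps$ of the maximum in
\begin{equation}\label{eq:old}
 (1+C/\eps)^{L_f}\,\poly\bigl(N,J,p,\log(1/\eps)\bigr)
\end{equation}
operations. For their branch-and-bound (B\&B) method, $C$ comes from an assumed
bound on the relaxation error. For their grid method, it comes from a Lipschitz
constant that grows with the range of the utilities. In either case
\eqref{eq:old} is an additive polynomial-time approximation scheme (PTAS) if
$L_f$ is fixed and $C$ is polynomially bounded.

Two questions remain. What is the best dependence on $\eps$ for a given number
of nests? And must the number of nests be fixed at all? We show that the best
exponent is $L_f/2$, and that the number of nests may be arbitrary if either the
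number of coefficients or a scaled utility radius $\Gamma$, defined in
\eqref{eq:const}, is bounded. Table~\ref{tab:main} summarizes the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Source & Search factor & Unrestricted dimensions & Exponent optimal under\\
\midrule
\citet{PM2026} & $(1+C/\eps)^{L_f}$ & $N,J,p$ & \\
Theorem~\ref{thm:main}(a) & $(2+2\kappa\omega/\sqrt\eps)^{L_f}$ & $N,J,p$ & SETH\\
Theorem~\ref{thm:main}(b) & $(7(1+\Gamma)/\sqrt\eps)^{p}$ & $N,J,L_f$ & SETH\\
Theorem~\ref{thm:main}(c) & $\min\{2NJ+1,2^{9s}\}^{\lceil16\Gamma^2/\eps^2\rceil}$
 & $N,J,p,L_f$ & Gap-ETH (bounded $s$)\\
\bottomrule
\end{tabular}
\caption{Cost of $\eps$-optimal estimation, without polynomial factors. Here $s$
is the largest menu size, $\kappa=2+\log s$, and $\omega$ is the largest
logarithmic width of a scale interval. Section~\ref{sec:lower} states the two
hypotheses and the precise sense of optimality.}
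\label{tab:main}
\end{table}

We make four contributions.
\begin{itemize}
\item \emph{A second-order certificate valid for all data.}
The likelihood on a box of scales exceeds its best corner value by at most a
quadratic term that does not involve the utilities. This halves the exponent in
\eqref{eq:old} and gives a B\&B method that needs no relaxation-error assumption
(Section~\ref{sec:grid}).

\item \emph{Polynomial-time optimization of all scales.}
For fixed coefficients, the scale problem can be solved to global accuracy
$\eps$ in time polynomial in the number of nests and $1/\eps$
(Section~\ref{sec:super}).

\item \emph{Approximation schemes for any number of nests.}
We search over the coefficients and optimize the scales in the inner step. We
obtain a fully polynomial-time scheme (FPTAS) for fixed $p$, and a PTAS for
bounded $\Gamma$ in which every dimension may grow (Section~\ref{sec:main}).

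\item \emph{Matching conditional lower bounds.}
The three exponents are optimal already when each observation compares two
alternatives (Section~\ref{sec:lower}).
\end{itemize}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up
the problem. Sections~\ref{sec:grid}--\ref{sec:lower} state the results and
explain the ideas, and Section~\ref{sec:concl} lists open questions. Complete
proofs are in the appendix.

\section{Related Literature}\label{sec:lit}

\paragraph{Nested-logit estimation.}
\citet{DK1993} prove concavity for fixed scales. \citet{PMH2025} express the
fixed-scale problem as an exponential-cone program (ECP), on which
\citet{PM2026} build their global methods. \citet{JRVZ2024} give a scalable
iteration for tree logit that converges to a stationary point. The number of
nests also appears in the exponent of a recent bound for constrained NL pricing
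\citep{PM2026b}. We know of no earlier approximation scheme for joint estimation
that is polynomial in the number of nests.

\paragraph{Global and submodular optimization.}
The rate $\eps^{-k/2}$ from second-order error bounds is familiar from the work
of \citet{Vavasis1992} on quadratic programs with $k$ negative eigenvalues; see
\citet{DelPia2026} for a recent treatment based on Jacobi rotations. Our
addition is a curvature bound for NL that is uniform over all utilities. The
cross-derivative test for supermodularity is due to \citet{Topkis1978}.
\citet{Bach2019} and \citet{ALS2020} minimize continuous submodular functions by
discretization, and we follow this approach. Our coefficient sets use two known
covering ideas: projecting an exterior net onto a convex body
\citep{Dudley1974,BI1975}, and deriving covers of linear predictors from the
perceptron mistake bound \citep{Zhang2002}.

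\paragraph{Hardness with few nonconvex directions.}
\citet{PV1991} and \citet{Matsui1996} prove NP-hardness of quadratic problems
with one negative direction by encoding many bits in a single linear form.
\citet{KKW2015} prove parameterized hardness of norm maximization by placing
candidate solutions on a curved surface and cutting off forbidden combinations.
Our reductions adapt these ideas, together with the grouping of Boolean
variables used in fine-grained complexity \citep{PW2010}. The step specific to
NL is to realize the resulting objectives as likelihoods of choice data, with
exponentially small error.

\section{The Model and the Estimation Problem}\label{sec:model}

We use the model of \citet{PM2026}. Nests $\cN_1,\dots,\cN_L$ partition the $J$
alternatives. Observation $n\in\{1,\dots,N\}$ consists of a menu $S_n$, a choice
$j_n\in S_n$ lying in nest $l_n$, and attribute vectors $a_{nj}\in\R^p$. The
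utilities are $v_{nj}=\beta^\top a_{nj}$, where $\beta$ belongs to a nonempty
compact convex set $\cB$. The scale vector $\lambda$ belongs to
$\cD=\prod_l[\underline\lambda_l,\overline\lambda_l]\subset(0,1]^L$. A scale is
\emph{free} if its interval is not a point.

For each nest $l$ that meets $S_n$, and each $j\in\cN_l\cap S_n$, put
\[
 I_{nl}=\lambda_l\log\!\!\sum_{k\in\cN_l\cap S_n}\!\!e^{v_{nk}/\lambda_l},\qquad
 q_{nj}=e^{(v_{nj}-I_{nl})/\lambda_l},\qquad
 Q_{nl}=\frac{e^{I_{nl}}}{\sum_{l'}e^{I_{nl'}}}.
\]
Sums over nests run over those that meet the menu. Alternative $j$ is chosen
with probability $P_{nj}=Q_{nl}q_{nj}$. The average log-likelihood is
\begin{equation}\label{eq:ll}
 \cL(\beta,\lambda)=\frac1N\sum_n\ell_n,\qquad
 \ell_n=\log q_{nj_n}+I_{nl_n}-\log\sum_l e^{I_{nl}} .
\end{equation}
Let $V^\star=\cL(\beta^\star,\lambda^\star)$ be its maximum on $\cB\times\cD$,
and let $V(\lambda)=\max_{\beta\in\cB}\cL(\beta,\lambda)$. A feasible pair is
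\emph{$\eps$-optimal} if its value is at least $V^\star-\eps$. Throughout,
$0<\eps\le1$ and $\|\cdot\|$ is the Euclidean norm.

\paragraph{Parameters.}
Let $s=\max_n|S_n|$, $Z=\sum_n|S_n|$, $\lmin=\min_l\underline\lambda_l$, and
$b_{nj}=a_{nj}-a_{nj_n}$. Let $A>0$ bound every $\|b_{nj}\|$, and let $\cB$ lie
in a given ball with center $\beta^0$ and radius $R>0$. Define
\begin{equation}\label{eq:const}
 \kappa=2+\log s,\qquad
 \omega=\max_l\log(\overline\lambda_l/\underline\lambda_l),\qquad
 \Gamma=AR/\lmin .
\end{equation}

\paragraph{Computational model.}
The input is rational and has encoding length $\size$. The degree of a
polynomial written $\poly$ is an absolute constant. Like \citet{PM2026}, we
count arithmetic operations in upper bounds; these include exponentials,
logarithms, and square roots. We use three convex programs over $\cB$:
maximizing $\cL(\cdot,\lambda)$, and minimizing the distance to a point in the
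Euclidean norm or in an explicit polyhedral seminorm. We require that a feasible
$\eta$-optimal solution of each can be found in $\poly(\size,\log(1/\eta))$
operations. For a box or any other rational polytope, the ellipsoid method does
this \citep{GLS1988}. Polytopes are always given by inequalities.

\section{Second-Order Scale Discretization}\label{sec:grid}

The slope of the likelihood in a scale can be arbitrarily large when the
utilities are large. In the reciprocal scales, however, its downward curvature
is bounded regardless of the utilities. This is enough for a certificate.

\begin{proposition}[Corner bound]\label{prop:corner}
Let $\cD'\subseteq\cD$ be a box in which each upper endpoint is at most
$1+\delta$ times the corresponding lower endpoint. For every data set and every
$\beta\in\R^p$,
\[
 \max_{\lambda\in\cD'}\cL(\beta,\lambda)\le
 \max_{\lambda\text{ a corner of }\cD'}\cL(\beta,\lambda)+\kappa^2\delta^2 .
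\]
Consequently the same inequality holds with $V$ in place of $\cL(\beta,\cdot)$.
\end{proposition}

\paragraph{Proof idea and implications.}
In the variables $1/\lambda_l$, the second derivative of $\ell_n$ is bounded
below in terms of the mean and variance of $-\log q_{nj}$ within each nest.
These moments are bounded in terms of the menu size alone. Writing a point of
the box as an average of corners cancels the first-order term.

Set $\delta_\eps=\sqrt{\eps/2}/\kappa$. Divide each free interval into
$K_l=\lceil\log(\overline\lambda_l/\underline\lambda_l)/\log(1+\delta_\eps)\rceil$
pieces of equal endpoint ratio, and let $\cG_\eps$ be the resulting product
grid. Since $\log(1+\delta_\eps)\ge3\delta_\eps/4$, we have
\begin{equation}\label{eq:grid}
 K_l+1\le2+\frac{2\kappa\omega}{\sqrt\eps},\qquad
 \max_{\lambda\in\cD}\cL(\beta,\lambda)\le
 \max_{\lambda\in\cG_\eps}\cL(\beta,\lambda)+\frac\eps2
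 \quad\text{for all }\beta\in\R^p .
\end{equation}
One grid thus serves all attribute values and all coefficient domains, even
unbounded ones. For example, with menus of four alternatives, scales in
$[0.1,1]$, and $\eps=0.01$, it has $113$ values per free nest.

The corner bound is also a node bound for B\&B. Let the nodes be boxes with
corners in $\cG_\eps$, starting from $\cD$. On creating node $r$, solve the
fixed-scale problem at its corners to accuracy $\eps/2$, and update the best
value $LB$ found so far. If $\widehat V_r$ is the best value found at these
corners and $1+\delta_r$ is the largest endpoint ratio of the node, set
\[
 UB_r=\widehat V_r+\eps/2+\kappa^2\delta_r^2 .
\]
Prune a node when $UB_r\le LB+\eps$. Otherwise split it at an interior grid
value of some coordinate.

\begin{corollary}[Unconditional B\&B guarantee]\label{cor:bb}
After the root is evaluated, this method maintains
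$LB\le V^\star\le\max\{LB+\eps,\max_{r\text{ open}}UB_r\}$. It stops with an
$\eps$-optimal estimate after at most $(2+2\kappa\omega/\sqrt\eps)^{L_f}$
distinct fixed-scale solves.
\end{corollary}

\paragraph{Proof idea and implications.}
A single grid cell always passes the pruning test. The anytime certificate and
finite termination of \citet[Theorem~1]{PM2026} therefore hold for this node
bound with no relaxation-error assumption. Their McCormick relaxations can still
be used for additional pruning.

\section{Global Scale Estimation for Fixed Coefficients}\label{sec:super}

The grid $\cG_\eps$ is exponentially large in the number of nests. For fixed
coefficients, its best point can be found without enumeration. Write $\vee$ and
$\wedge$ for the coordinatewise maximum and minimum.

\begin{proposition}[Supermodularity in the scales]\label{prop:super}
For every $\beta$ and all $\lambda,\lambda'\in\cD$,
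\[
 \cL(\beta,\lambda\vee\lambda')+\cL(\beta,\lambda\wedge\lambda')
 \ge\cL(\beta,\lambda)+\cL(\beta,\lambda').
\]
Given $\beta$ and $\eta\in(0,1]$, one can compute $\widehat\lambda\in\cD$ with
$\cL(\beta,\widehat\lambda)\ge\max_{\lambda\in\cD}\cL(\beta,\lambda)-\eta$ in
$\poly(\size,1/\eta)$ operations, for any number of nests.
\end{proposition}

\paragraph{Proof idea and implications.}
Raising a scale makes its nest weakly more attractive in every observation.
Different nests interact only through the last term of \eqref{eq:ll}, whose
cross derivatives are then nonnegative. Maximizing over $\cG_\eta$ becomes a
submodular minimization problem with $\sum_lK_l$ elements. So each of the two
parameter blocks is tractable when the other is fixed, and we may choose which
block to search.

\section{Global Estimation with Any Number of Nests}\label{sec:main}

Call a finite set $\cC\subseteq\cB$ \emph{adequate} if some $\beta\in\cC$
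satisfies $\cL(\beta,\lambda^\star)\ge V^\star-3\eps/4$. Given such a set, our
algorithm applies Proposition~\ref{prop:super} with $\eta=\eps/4$ to each of its
members and returns the best pair. Adequate sets can be built without knowing
$\lambda^\star$.

\begin{proposition}[Coefficient candidates]\label{prop:cand}
Adequate sets of at most the following sizes can be listed deterministically,
with total work at most $\poly(\size,1/\eps)$ times the stated size:
\begin{enumerate}
\item[(i)] $(7(1+\Gamma)/\sqrt\eps)^p$;
\item[(ii)] $(\poly(\size)/\sqrt\eps)^p$, if $\cB$ is a polytope;
\item[(iii)] $\min\{2Z+1,2^{9s}\}^{\lceil16\Gamma^2/\eps^2\rceil}$.
\end{enumerate}
\end{proposition}

\paragraph{Proof idea and implications.}
For (i) we project a lattice onto $\cB$, which keeps the error quadratic even
when $\beta^\star$ is on the boundary. For (ii) we discretize the utility
differences geometrically, so that their magnitude enters only through a
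logarithm. For (iii) we approximate the utilities that $\beta^\star$ induces on
the sample, which is much cheaper than approximating $\beta^\star$ itself. None
of the three exponents involves the number of nests.

\begin{theorem}[Complexity of joint estimation]\label{thm:main}
An $\eps$-optimal nested-logit estimate can be computed deterministically within
each of the following numbers of operations:
\begin{align*}
 \text{\rm(a)}\quad&\Bigl(2+\frac{2\kappa\omega}{\sqrt\eps}\Bigr)^{L_f}
     \poly\bigl(\size,\log(1/\eps)\bigr);\\
 \text{\rm(b)}\quad&\Bigl(\frac{7(1+\Gamma)}{\sqrt\eps}\Bigr)^{p}
     \poly(\size,1/\eps);\\
 \text{\rm(c)}\quad&\min\{2Z+1,\,2^{9s}\}^{\lceil16\Gamma^2/\eps^2\rceil}
     \poly(\size,1/\eps).
\end{align*}
If $\cB$ is a polytope, then {\rm(b)} also holds with $\poly(\size)$ in place of
$7(1+\Gamma)$.
\end{theorem}

\paragraph{Proof idea and implications.}
Part (a) enumerates $\cG_\eps$, and the other parts combine
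Propositions~\ref{prop:super} and~\ref{prop:cand}. On a box or polytope, the
theorem gives an additive FPTAS whenever \emph{either} $L_f$ \emph{or} $p$ is
bounded, with no condition on the magnitudes of the data. This covers a model
with a few generic attributes, such as price and travel time, and arbitrarily
many nests.

If $\Gamma$ is bounded, part (c) is a PTAS with $N$, $J$, $p$, and $L_f$ all
part of the input. If the menus are also bounded, its cost is
$2^{O(1/\eps^2)}\poly(\size)$. Bounded $\Gamma$ is a real restriction: for a
coefficient box of fixed side length, $R$ grows like $\sqrt p$.

\section{Optimality of the Exponents}\label{sec:lower}

The strong exponential time hypothesis (SETH) asserts that for every $\gamma>0$
there is a $k$ such that $k$-SAT on $\nu$ variables cannot be decided in time
$O(2^{(1-\gamma)\nu})$ \citep{IP2001}. The gap exponential time hypothesis
(Gap-ETH) concerns 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses. It
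asserts that, for some $c,\zeta>0$, no $O(2^{c\nu})$-time algorithm
distinguishes satisfiable formulas from those in which every assignment
falsifies at least a fraction $\zeta$ of the clauses \citep{Dinur2016,MR2017}.
Running times in this section count bit operations.

Call an instance \emph{paired} if each menu has two alternatives, each nest has
at most two, and each free scale ranges over $[1/2,1]$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $\gamma\in(0,1)$, and consider algorithms that compute $\eps$-optimal
estimates for paired instances whose coefficient domain is a polytope.
\begin{enumerate}
\item[(a)] Under SETH, for each fixed $L_f\ge1$, no algorithm runs in time
\[
 \eps^{-(1-\gamma)L_f/2}\poly\bigl(\size,\log(1/\eps)\bigr).
\]
This holds even if $\cB$ is a box contained in $[0,1]^p$, all attributes lie in
$[-1,1]$, and the polynomial may depend on $L_f$.
\item[(b)] Under SETH, for no function $f$ does an algorithm run in time
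\[
 (2+\Gamma)^{f(p)}\,\eps^{-(1-\gamma)p/2}\poly(\size,1/\eps).
\]
\item[(c)] Under Gap-ETH, no algorithm runs in time
$2^{o(1/\eps^2)}\poly(\size)$, even if $\Gamma=3$.
\end{enumerate}
\end{theorem}

\paragraph{Proof idea and implications.}
A sum of logistic losses with equally spaced offsets is a quadratic, up to an
exponentially small error. Using this fact, we make one nest contribute
$((\lambda-t)^2+F)/\lambda$ to the negative log-likelihood. Here $t$ is affine
in the coefficients, and $F\ge0$ is a quadratic whose zeros encode about
$\frac12\log_2(1/\eps)$ Boolean variables. This proves (a). Part (b) stores the
same number of Boolean variables in each coefficient. Part (c) uses each scale
to select the sign of one coefficient. By (a), even a single free nest rules out
a running time polynomial in $\log(1/\eps)$. By (b), there is no FPTAS when both
$L_f$ and $p$ are unrestricted.

\section{Conclusion}\label{sec:concl}

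A large number of nests does not by itself make nested-logit estimation hard.
The likelihood is concave in the coefficients and supermodular in the scales,
and exhaustive search is needed over only one of these blocks. The resulting
exponent of $1/\eps$ is $\frac12\min\{L_f,p\}+O(1)$. Under a norm bound there is
a PTAS in all dimensions at once.

These are worst-case results, and we have not tested the algorithms
numerically. The lower bounds are conditional, and parts (b) and (c) of
Theorem~\ref{thm:lower} use general polytopes; we leave open whether they hold
for boxes. Deeper nesting trees and overlapping nests are also open, since our
supermodularity argument uses two levels and disjoint nests.

\clearpage
\appendix
\section*{Appendix Outline}
Appendix~\ref{app:upper} proves the upper bounds and Appendix~\ref{app:lower}
the lower bounds. Symbols introduced inside a proof are local to it. When one
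observation is fixed, we drop its index from $v,I,q,Q,P$, and $\ell$.

\section{Proofs of the Upper Bounds}\label{app:upper}

\begin{lemma}\label{lem:entropy}
Let $j$ be drawn from a positive probability vector $q$ with at most $s$
entries, and put $X=-\log q_j$. Then $\E(1+X)^2\le\kappa^2$.
\end{lemma}
\begin{proof}
The entropy $\E X$ is at most $\log s$. Also $\Pr(X>x)\le\min\{1,se^{-x}\}$, so
\[
 \E X^2=\int_0^\infty2x\Pr(X>x)\,dx\le\log^2s+2\log s+2 .
\]
Hence $\E(1+X)^2\le\log^2s+4\log s+3\le\kappa^2$.
\end{proof}

\begin{lemma}\label{lem:vertex}
Let $f$ be twice continuously differentiable near a polytope $C$. Suppose that
$(x'-x)^\top\nabla^2f(z)(x'-x)\ge-2\zeta$ for all $x,x',z\in C$. Then some
vertex of $C$ has value at least $\max_Cf-\zeta$.
\end{lemma}
\begin{proof}
Write a maximizer $x$ as the mean of a random vertex $x'$. Taylor's theorem
gives $f(x')\ge f(x)+\nabla f(x)^\top(x'-x)-\zeta$. Take expectations.
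\end{proof}

\paragraph{Proof of Proposition~\ref{prop:corner}.}
Fix $\beta$ and one observation, and use the variables $\rho_l=1/\lambda_l$.
This change maps $\cD'$ to a box with the same endpoint ratios, and corners to
corners. Let $H_l$ and $T_l$ be the mean and variance of $-\log q_j$ when $j$ is
drawn from $q$ within nest $l$. Both are nonnegative, and
Lemma~\ref{lem:entropy} gives
\begin{equation}\label{eq:HT}
 2H_l+H_l^2+T_l\le\kappa^2 .
\end{equation}
With $\Psi(\rho_l)=\log\sum_{j\in\cN_l\cap S_n}e^{\rho_lv_j}$, we have
$I_l=\Psi/\rho_l$, $\log q_j=\rho_lv_j-\Psi$, $H_l=\Psi-\rho_l\Psi'$, and
$T_l=\rho_l^2\Psi''$. Therefore
\begin{equation}\label{eq:der}
 \frac{dI_l}{d\rho_l}=-\frac{H_l}{\rho_l^2},\qquad
 \frac{d^2I_l}{d\rho_l^2}=\frac{2H_l+T_l}{\rho_l^3},\qquad
 \frac{d^2\log q_j}{d\rho_l^2}=-\frac{T_l}{\rho_l^2}.
\end{equation}
Let $d$ be the difference of two points of the reciprocal box, let $\rho$ be any
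point of it, and put $r_l=d_l/\rho_l$. Then $|r_l|\le\delta$. Denote derivatives
at $\rho$ in direction $d$ by dots. By \eqref{eq:der},
$\dot I_l=-\lambda_lH_lr_l$ and $\ddot I_l=\lambda_l(2H_l+T_l)r_l^2\ge0$.
Differentiating \eqref{eq:ll} twice, and using $\lambda_l\le1$ and
\eqref{eq:HT}, gives
\begin{align*}
 \ddot\ell&=-T_{l_n}r_{l_n}^2+\ddot I_{l_n}-\sum_lQ_l\ddot I_l-\Var_Q(\dot I_l)\\
 &\ge-\delta^2\Bigl(T_{l_n}+\sum_lQ_l(2H_l+T_l+H_l^2)\Bigr)
 \ge-2\kappa^2\delta^2 .
\end{align*}
Average over the observations and apply Lemma~\ref{lem:vertex}. Maximizing over
$\beta\in\cB$ gives the statement for $V$.\qed

\paragraph{Proof of Corollary~\ref{cor:bb}.}
By Proposition~\ref{prop:corner}, $UB_r$ bounds $V$ on node $r$. The open and
pruned nodes cover $\cD$, and $LB$ never decreases. This proves the stated
bounds. A node with no interior grid value has $\delta_r\le\delta_\eps$, so
$UB_r\le\widehat V_r+\eps\le LB+\eps$ and the node is pruned. The search is
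therefore finite, and it ends with $V^\star\le LB+\eps$. Every solve takes place
at a point of $\cG_\eps$, and \eqref{eq:grid} bounds their number.\qed

\paragraph{Proof of Proposition~\ref{prop:super}.}
By \eqref{eq:der}, $dI_l/d\lambda_l=H_l\ge0$. The first two terms of $\ell$ in
\eqref{eq:ll} depend on a single scale. Hence, for distinct nests $l,l'$ that
meet the menu,
\[
 \frac{\partial^2\ell}{\partial\lambda_l\,\partial\lambda_{l'}}
 =Q_lQ_{l'}H_lH_{l'}\ge0 ,
\]
and all other cross derivatives vanish. Put $m=\lambda\wedge\lambda'$,
$x=\lambda-m$, and $y=\lambda'-m$. The vectors $x$ and $y$ are nonnegative and
have disjoint supports. The left side of the claimed inequality minus its right
side equals
\[
 \int_0^1\!\!\int_0^1x^\top\nabla_\lambda^2\cL(\beta,m+tx+t'y)\,y\;dt\,dt'\ge0 .
\]

For the algorithm we use the following theorem
\citep{GLS1988,Schrijver2000}. A submodular function on the down-closed subsets
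of a given partial order with $M$ elements can be minimized with $\poly(M)$
function evaluations and arithmetic operations.

Index the grid values of each free scale in $\cG_\eta$ increasingly by
$0,\dots,K_l$. Take one chain $(l,1)<\dots<(l,K_l)$ for each free scale, and
identify the grid point with indices $(i_l)$ with the down-closed set
$\{(l,i):i\le i_l\}$. This is a bijection that sends $\vee$ and $\wedge$ to
union and intersection. So $-\cL(\beta,\cdot)$ is submodular on these sets. By
\eqref{eq:grid}, $M=\sum_lK_l\le L_f(1+2\kappa\omega/\sqrt\eta)$, and the best
grid point is within $\eta/2$ of the maximum over $\cD$.\qed

\medskip\noindent\emph{Remark on precision.}
Exact likelihood values are not needed here. Suppose each grid value is computed
with error at most $\zeta$, and add $4\zeta\sum_{l<l'}i_li_{l'}$ to it. On a
product of chains, supermodularity follows from the four-term inequalities on
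unit squares, so the modified values are exactly supermodular. They differ from
the true values by at most $\zeta(1+2M^2)$. Thus $\zeta=\eta/(4+8M^2)$ suffices.

\paragraph{Proof of Proposition~\ref{prop:cand}.}
We first bound the derivatives in $\beta$. Fix $\lambda\in\cD$, one observation,
and a direction $x\in\R^p$. A common shift of the utilities leaves $\ell$
unchanged, so we may replace $a_{nj}$ by $b_{nj}$. Put $w_j=b_{nj}^\top x$, so
that $w_{j_n}=0$, and put $W=\max_j|w_j|$. Let $\bar w_l$ and $\sigma_l^2$ be
the mean and variance of $w_j$ under $q$ within nest $l$. In direction $x$ we
have $\dot I_l=\bar w_l$ and $\ddot I_l=\sigma_l^2/\lambda_l$. Hence
\begin{align}
 -\dot\ell&=\Bigl(\frac1{\lambda_{l_n}}-1\Bigr)\bar w_{l_n}+\sum_lQ_l\bar w_l,
 \nonumber\\
 -\ddot\ell&=\Bigl(\frac1{\lambda_{l_n}}-1\Bigr)
   \frac{\sigma_{l_n}^2}{\lambda_{l_n}}
   +\sum_lQ_l\frac{\sigma_l^2}{\lambda_l}+\Var_Q(\bar w_l).\label{eq:beta2}
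\end{align}
The law of total variance gives
$\sum_lQ_l\sigma_l^2+\Var_Q(\bar w_l)=\Var_P(w_j)\le W^2$. It follows that
$|\dot\ell|\le W/\lmin$ and $0\le-\ddot\ell\le W^2/\lmin^2$. Define
$\mu=A/\lmin$ and the seminorm
$|x|_*=N^{-1}\sum_n\max_{j\in S_n}|b_{nj}^\top x|$. Then
\begin{equation}\label{eq:lip}
 |\cL(\beta,\lambda)-\cL(\beta',\lambda)|\le\frac{|\beta-\beta'|_*}{\lmin},
 \qquad\|\nabla_\beta\cL\|\le\mu,\qquad\|\nabla^2_\beta\cL\|\le\mu^2 .
\end{equation}

\emph{Part (i).} Put $r=\sqrt\eps/\mu$ and $R'=R+1/\mu$. List the points of the
lattice $\beta^0+(2r/\sqrt p)\mathbb Z^p$ within distance $R'+r$ of $\beta^0$.
This can be done coordinate by coordinate with polynomial work per point. The
lattice cubes centered at these points lie in a ball of radius $R'+2r$, and the
unit ball has volume at most $(2\pi e/p)^{p/2}$. Since
$R'/r=(1+\Gamma)/\sqrt\eps\ge1$, the number of points is at most
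\[
 \Bigl(\sqrt{2\pi e}\,\bigl(1+R'/(2r)\bigr)\Bigr)^p
 \le\bigl(7(1+\Gamma)/\sqrt\eps\bigr)^p .
\]

Let $g=\nabla_\beta\cL(\beta^\star,\lambda^\star)$. The point
$\beta^\star+g/\mu^2$ is within $R'$ of $\beta^0$, so it is within $r$ of a
listed point $z$. Let $\beta^\star+x$ be the Euclidean projection of $z$ onto
$\cB$. As $\beta^\star\in\cB$, the projection inequality gives
$(z-\beta^\star)^\top x\ge\|x\|^2$. Therefore
$g^\top x\ge\mu^2(\|x\|^2-r\|x\|)$, and by \eqref{eq:lip},
\[
 \cL(\beta^\star+x,\lambda^\star)\ge
 V^\star+\mu^2\bigl(\tfrac12\|x\|^2-r\|x\|\bigr)
 \ge V^\star-\tfrac12\mu^2r^2=V^\star-\eps/2 .
\]
For each listed point, minimize the squared distance to it over $\cB$ to
accuracy $(\eps/(4\mu))^2$, and put the result in $\cC$. By the projection
inequality, the result is within $\eps/(4\mu)$ of the exact projection. This
loses at most a further $\eps/4$, so $\cC$ is adequate.

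\emph{Part (ii).} Put $\delta=\delta_\eps$ and $\tau_i=\lmin((1+\delta)^i-1)$
for $i=0,\dots,K$. Here $K\le\poly(\size)/\sqrt\eps$ is chosen so that $\tau_K$
exceeds every utility difference on $\cB$. Consider the equations
$v_{nj}-v_{nk}=\tau_i$ for all $n$, all $j,k\in S_n$, and all $i$, together with
the defining inequalities of $\cB$ written as equations. Let $\cC$ consist of
the points of $\cB$ determined by $p$ linearly independent equations from this
list. There are at most $(\poly(\size)/\sqrt\eps)^p$ systems to solve.

Confine each utility difference to an interval between consecutive numbers
$\pm\tau_i$ that contains its value at $\beta^\star$. This defines a polytope
$C\subseteq\cB$ that contains $\beta^\star$ and has all its vertices in $\cC$.
Let the direction $x$ be a difference of two points of $C$. Because
$\tau_{i+1}-\tau_i=\delta(\lmin+\tau_i)$, at every point of $C$ we have
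\[
 |w_j-w_k|\le\delta\,(\lmin+|v_j-v_k|)\qquad(j,k\in S_n).
\]
Fix such a point and take $\lambda=\lambda^\star$. If $k$ has the largest
utility in $\cN_l\cap S_n$, then $0\le v_k-v_j\le-\lambda_l\log q_j$ for every
$j$ in that set. Lemma~\ref{lem:entropy} gives
\[
 \sigma_l^2\le\sum_{j\in\cN_l\cap S_n}q_j(w_j-w_k)^2
 \le\lambda_l^2\kappa^2\delta^2 .
\]
Now let $k$ have the largest utility in the whole menu. For $j$ in nest $l$ we
have $q_j\le e^{v_j-I_l}$ and $Q_l\le e^{I_l-v_k}$, so
$0\le v_k-v_j\le-\log P_j$. Lemma~\ref{lem:entropy}, applied to $P$, gives
$\Var_Q(\bar w_l)\le\Var_P(w_j)\le\kappa^2\delta^2$. Each of the three terms in
\eqref{eq:beta2} is thus at most $\kappa^2\delta^2=\eps/2$. By
Lemma~\ref{lem:vertex}, some vertex of $C$ has value at least
$V^\star-3\eps/4$.

\emph{Part (iii).} Put $\tau=\eps\lmin/4$,
$k=\lceil A^2R^2/\tau^2\rceil=\lceil16\Gamma^2/\eps^2\rceil$, and
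$x^\star=\beta^\star-\beta^0$. It suffices to list vectors $x$, one of which has
$|x-x^\star|_*\le\tau$. Indeed, for each listed $x$, minimize
$|\beta-\beta^0-x|_*$ over $\cB$ to accuracy $\tau$, and put the result in
$\cC$. For the good $x$, the result satisfies $|\beta-\beta^\star|_*\le3\tau$,
and \eqref{eq:lip} shows that $\cC$ is adequate. We give two lists and use the
shorter.

The first list consists of the vectors $(\tau/A^2)\sum_{n,j}z_{nj}b_{nj}$ with
$z$ integral and $\|z\|_1\le k$. There are at most $(2Z+1)^k$ such $z$. To see
that one is good, start at $x=0$. While some $b=\pm b_{nj}$ has
$b^\top(x^\star-x)>\tau$, add $\tau b/A^2$ to $x$. Each step lowers
$\|x^\star-x\|^2$ by more than $\tau^2/A^2$. The process stops within $k$ steps,
at a listed vector with $|x-x^\star|_*\le\tau$.

For the second list, put $M=N^{-1}\sum_{n,j}b_{nj}b_{nj}^\top$ and $m=3sk$. Then
$|x|_*^2\le x^\top Mx$ and $\operatorname{tr}M\le sA^2$. Compute an orthonormal
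basis in which the off-diagonal part of $M$ has Frobenius norm at most
$sA^2/m$. Jacobi's method does this in $O(p^2\log m)$ rotations, since a
rotation at the largest off-diagonal entry multiplies the square of that norm by
at most $1-p^{-2}$. Order the basis so that $M_{11}\ge M_{22}\ge\cdots\ge0$.
Then $M_{ii}\le sA^2/m$ for $i>m$.

List the vectors whose coordinates in this basis are $Rz/\sqrt m$, where $z$ is
integral, is supported on the first $\min\{m,p\}$ coordinates, and has
$\|z\|_1\le m$. Their number is at most $2^m\binom{2m}{m}\le2^{9sk}$. Round
these first coordinates of $x^\star$ toward zero to multiples of $R/\sqrt m$,
and set the others to zero. The result is listed, because
$\|z\|_1\le\|z\|^2\le m$. The rounding error $y$ has $\|y\|\le R$, and
\[
 y^\top My\le\frac{R^2}{m}\operatorname{tr}M+\frac{sA^2}{m}R^2
 +\frac{sA^2}{m}R^2\le\frac{A^2R^2}{k}\le\tau^2 .
\]
The three terms bound the contributions of the leading diagonal entries, the
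remaining diagonal entries, and the off-diagonal part.\qed

\paragraph{Proof of Theorem~\ref{thm:main}.}
For (a), solve the fixed-scale problem to accuracy $\eps/2$ at every point of
$\cG_\eps$ and return the best pair. By \eqref{eq:grid}, this pair is
$\eps$-optimal and the number of solves is as claimed. For the other bounds,
take an adequate set from Proposition~\ref{prop:cand} and apply
Proposition~\ref{prop:super} with $\eta=\eps/4$ to each member. One member
$\beta$ yields a value of at least
$\cL(\beta,\lambda^\star)-\eps/4\ge V^\star-\eps$.\qed

\section{Proofs of the Lower Bounds}\label{app:lower}

All instances below have $L_f$ nests of two alternatives, with scales in
$[1/2,1]$, and two singleton nests. Put $\phi(u)=\log(1+e^u)$, and let $u$ be a
linear function of $\beta$. A \emph{comparison with gap $u$} is an observation
with two alternatives, in which the chosen one has utility $0$ and the other has
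utility $u$. Inside free nest $l$ it adds $\phi(u/\lambda_l)$ to $-N\cL$.
Between the two singletons it adds $\phi(u)$.

The following identity is a form of the classical transformation law for
Jacobi's theta function. We include a direct proof.

\begin{lemma}\label{lem:theta}
For $w\in\R$ and $0<g\le1$,
\[
 \Bigl|\sum_{k\ge0}\Bigl[\phi\bigl(w-(k+\tfrac12)g\bigr)
  +\phi\bigl(-w-(k+\tfrac12)g\bigr)\Bigr]
  -\Bigl(\frac{w^2}{2g}+\frac{\pi^2}{6g}-\frac g{24}\Bigr)\Bigr|
 \le3e^{-2\pi^2/g}.
\]
\end{lemma}
\begin{proof}
By symmetry assume $w\ge0$, and write $w/g=m+\theta$ with $m\ge0$ an integer and
$|\theta|\le\frac12$. Split $\phi(u)=\max\{u,0\}+\psi(u)$, where
$\psi(u)=\log(1+e^{-|u|})$. The positive parts sum to
\[
 g\sum_{k=0}^{m-1}(m+\theta-k-\tfrac12)=\frac{w^2}{2g}-\frac{g\theta^2}2 .
\]
As a distribution, $\psi''$ is the logistic density minus a unit mass at zero.
The logistic characteristic function is $\pi\xi/\sinh(\pi\xi)$. Hence
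$\widehat\psi(\xi)=\xi^{-2}(1-\pi\xi/\sinh(\pi\xi))$ and
$\widehat\psi(0)=\pi^2/6$. Since $\psi$ is continuous and decays exponentially,
and $\widehat\psi=O(\xi^{-2})$, Poisson summation applies. As $\psi$ is even,
the $\psi$ terms sum to
\[
 \sum_{k\in\mathbb Z}\psi\bigl(w-(k+\tfrac12)g\bigr)
 =\frac{\pi^2}{6g}+\sum_{j\ge1}(-1)^j\cos(2\pi j\theta)
 \Bigl[\frac{g}{2\pi^2j^2}-\frac1{j\sinh(2\pi^2j/g)}\Bigr].
\]
Now use the Fourier series
$\sum_{j\ge1}(-1)^j\cos(2\pi j\theta)/(\pi j)^2=\theta^2-\frac1{12}$ and the
bound $\sum_{j\ge1}1/\sinh(2\pi^2j/g)\le3e^{-2\pi^2/g}$.
\end{proof}

\begin{lemma}[Realization by choice data]\label{lem:sim}
Let $\mathcal P\subseteq[0,1]^d$ be a nonempty rational polytope. Let
$y_1,\dots,y_{L_f}$ be convex polynomials of degree at most two with
$y_l\ge\frac14$ on $\mathcal P$, and let $t$ be affine. Suppose that all their
coefficients are rational and at most $M\ge1$ in absolute value. Define
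\[
 \Phi(x,\lambda)=\sum_{l=1}^{L_f}\Bigl(\frac{y_l(x)}{\lambda_l}+\lambda_l\Bigr)-t(x)
 \qquad\text{on }\mathcal P\times[\tfrac12,1]^{L_f}.
\]
For $\eta\in(0,\frac12]$, one can construct a paired instance with
$\cB=\{1\}\times\mathcal P$ in which every $(\eta/N)$-optimal estimate
$((1,x),\lambda)$ satisfies $\Phi(x,\lambda)\le\min\Phi+3\eta$. Both $N$ and the
attribute magnitudes are at most $\poly(d,L_f,M,\log(1/\eta))$. The construction
takes time polynomial in the input length, $M$, and $\log(1/\eta)$.
\end{lemma}
\begin{proof}
Any affine function of $x$ can serve as a gap, because $\beta=(1,x)$. Compute a
minimizer $x^l$ of $y_l$ on $\mathcal P$; convex quadratic programs are exactly
solvable in polynomial time \citep{KTK1980}. The tangent function
$f_l(x)=y_l(x^l)+\nabla y_l(x^l)^\top(x-x^l)$ is at least $\frac14$ on
$\mathcal P$, by optimality of $x^l$. Factoring the Hessian gives
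$y_l=f_l+\sum_{i=1}^du_{li}^2$ with affine functions $u_{li}$, some possibly
zero. The coefficients of $f_l$ and $u_{li}$ are at most $\poly(d,M)$ in
absolute value.

Take an integer $T\ge2$ and put $c=d\pi^2T/6$. For each $(l,i)$, let
$u=\pi\sqrt{d/3}\,u_{li}$, and choose an integer $K\le\poly(d,M,T)$ with
$K/T\ge T+\max_{[0,1]^d}|u|$. Add comparisons inside nest $l$ with gaps
\[
 \pm u-(k+\tfrac12)/T,\qquad 0\le k<K .
\]
Since $\phi(z/\lambda_l)\le e^z$ for $z\le0$, the omitted terms with $k\ge K$
would add at most $2Te^{-T}$. Apply Lemma~\ref{lem:theta} with $w=u/\lambda_l$
and $g=1/(T\lambda_l)\le2/T$. Up to an error of $(2T+1)e^{-T}$, these
comparisons contribute
\[
 \frac{c\,u_{li}^2}{\lambda_l}+\frac{c\lambda_l}{d}-\frac1{24T\lambda_l}.
\]

Add one more comparison inside each free nest $l$, with gap $cf_l+d/(24T)$. Add
one between the singletons with gap $c(t_0-t)$, where $t_0=(d+1)M+1$. On
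$\mathcal P$ these gaps are at least $c/4\ge T/3$, and $0\le\phi(z)-z\le e^{-z}$.
Summing all contributions gives
\[
 \bigl|-N\cL-c(\Phi+t_0)\bigr|\le L_fd(2T+1)e^{-T}+(L_f+1)e^{-T/3}.
\]
Some $T=O(\log(L_fd/\eta))$ makes the right side at most $\eta/2$. Replace each
attribute by a rational number within $\eta/(4N(d+1))$ of it. As $\phi$ is
$1$-Lipschitz, this changes $N\cL$ by at most $\eta/2$. An $(\eta/N)$-optimal
estimate then has $c(\Phi-\min\Phi)\le3\eta$, and $c\ge1$.
\end{proof}

We use Lemma~\ref{lem:sim} as follows. From a $k$-CNF formula with $\nu$
variables, we build $\Phi$ and $\Delta\in(0,1]$ such that $\min\Phi\le0$ if the
formula is satisfiable and $\min\Phi\ge\Delta$ otherwise. With $\eta=\Delta/4$
and $\eps=\eta/N$, evaluating $\Phi$ at an $\eps$-optimal estimate decides the
formula. For fixed $k$ we may assume that the number of clauses is polynomial in
$\nu$.

\paragraph{Proof of Theorem~\ref{thm:lower}(a).}
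Put $b=\lceil3/\gamma\rceil$, $B=2^b$, $D=3B$, and $r=\lceil\nu/(bL_f)\rceil$.
Each nest will store $r$ digits, and each digit will store $b$ Boolean
variables.

\emph{One digit.} A block is a vector $x\in[0,1]^{2B}$ indexed by pairs
$i=(u,\theta)$, with digit $u\in\{0,\dots,B-1\}$ and $\theta\in\{0,1\}$. Put
$\alpha_i=3u+\theta$, $\theta_i=\theta$, and
$\xi_i=\alpha_i^2-\theta_i/2-\frac14$, and write $\sigma=\sum_ix_i$. The
\emph{mass} of digit $u$ is $m_u=x_{(u,0)}+x_{(u,1)}$. Define
\[
 G(x)=\sum_{i<j}\Bigl[(\alpha_i-\alpha_j)^2-\tfrac12(\theta_i-\theta_j)^2
 -\tfrac12\Bigr]x_ix_j+\|\xi\|^2(\sigma-1)^2 .
\]
The bracket is zero if $i$ and $j$ have the same digit, and at least $3$
otherwise. Also $\|\xi\|\ge1$. Thus, on the unit box,
\begin{equation}\label{eq:G}
 G(x)\ge3\sum_{u<u'}m_um_{u'}+(\sigma-1)^2\ge0,
\end{equation}
and $G=0$ when one digit has mass $1$ and the others have mass $0$. We use the
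identities
\[
 \sum_{i<j}(f_i-f_j)^2x_ix_j=\sigma\sum_if_i^2x_i-(f^\top x)^2,\qquad
 2\sum_{i<j}x_ix_j=\sigma^2-\|x\|^2 .
\]
They give
\[
 \widetilde G(x):=G(x)+(\alpha^\top x)^2-\tfrac12(\theta^\top x)^2
 =\sigma\,\xi^\top x+\tfrac14\|x\|^2+\|\xi\|^2(\sigma-1)^2 .
\]
The quadratic part of $\widetilde G$ is $\|x/2+\sigma\xi\|^2$, so
$\widetilde G$ is convex.

\emph{One nest.} For blocks $x^1,\dots,x^r$ and weights $w_h=(2D)^{-2h}$, define
\[
 F=\sum_{h=1}^rw_hG(x^h)
  +2\sum_{h=2}^rw_h\bigl(\alpha^\top x^h-D\,\theta^\top x^{h-1}\bigr)^2,
 \qquad \tau=\frac12+\frac{\alpha^\top x^1}{2D}.
\]
On the unit box, $F\ge0$ and $\tau\ge\frac12$. Expanding the squares and using
$w_{h-1}=4D^2w_h$ gives
\[
 F+w_1(\alpha^\top x^1)^2=\sum_{h=1}^rw_h\widetilde G(x^h)
 +\sum_{h=2}^rw_h\bigl(\alpha^\top x^h-2D\,\theta^\top x^{h-1}\bigr)^2
 +\frac{w_r}2(\theta^\top x^r)^2 .
\]
The left side has the same quadratic part as $F+\tau^2$. So $F+\tau^2$ is
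convex, and it is at least $\frac14$ on the box.

Every digit string $u_1,\dots,u_r$ is represented by a zero of $F$. Set $z_r=0$
and $z_{h-1}=(3u_h+z_h)/D\in[0,1]$ for $h=r,\dots,1$. Let $x^h$ have entry $z_h$
at $(u_h,1)$, entry $1-z_h$ at $(u_h,0)$, and zeros elsewhere. Then $F=0$ and
$\tau=(1+z_0)/2\in[\frac12,1]$.

\emph{The formula.} Take $L_f$ copies $(F_l,\tau_l)$ on disjoint variables, and
assign each Boolean variable to its own bit of one digit. For a literal $a$, let
$X_a$ be the total mass, in its block, of the digits that make $a$ true. For
each clause $C$ add a variable $z_C\in[0,1]$, and put
\[
 \Pi=\sum_C\Bigl(\sum_{a\in C}X_a-1-kz_C\Bigr)^2 .
\]
Apply Lemma~\ref{lem:sim} on the unit box, with $y_1=F_1+\tau_1^2+\Pi$,
$y_l=F_l+\tau_l^2$ for $l>1$, and $t=2\sum_l\tau_l$. Then
\[
 \Phi=\sum_l\frac{(\lambda_l-\tau_l)^2+F_l}{\lambda_l}+\frac{\Pi}{\lambda_1}
 \ \ge\ \sum_lF_l+\Pi .
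\]
A satisfying assignment gives $\Phi=0$: represent its digits as above, take
$\lambda_l=\tau_l$, and choose each $z_C$ to make its square vanish.

Conversely, suppose $\Phi<\Delta:=w_r/(2kB)$ at a feasible point. Then every
block has $G<1/(2kB)\le\frac14$. By \eqref{eq:G}, $\sigma>\frac12$, so the
heaviest digit has mass greater than $1/(2B)$. By \eqref{eq:G} again, the other
digits have total mass less than $1/(3k)$. Read an assignment from the heaviest
digits. If it falsified a clause $C$, then $\sum_{a\in C}X_a<\frac13$, and
$\Pi>\frac49>\Delta$, a contradiction. So the formula is satisfiable.

\emph{Running time.} For fixed $k$, $\gamma$, and $L_f$, the instance has size
and attribute magnitudes $\nu^{O(1)}$. Let an integer $M'=\nu^{O(1)}$ bound the
attributes, and replace each coefficient by the mean of $M'$ new coefficients
with the same range. The attributes now lie in $[-1,1]$, and the domain is still
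a box in the unit cube. Since $2D<2^{b+3}$ and $3/b\le\gamma$,
\[
 1/\eps=4N/\Delta\le2^{2(1+\gamma)\nu/L_f}\,\nu^{O(1)} .
\]
An algorithm as in (a) would therefore decide $k$-SAT in time
$2^{(1-\gamma^2)\nu}\nu^{O(1)}$ for every $k$, contrary to SETH.\qed

\paragraph{Proof of Theorem~\ref{thm:lower}(b).}
Suppose such an algorithm exists, with polynomial factor $O((\size/\eps)^c)$ for
some $c\ge1$. Given $k$, put
\[
 h=\lceil2/\gamma\rceil,\qquad g=\lceil2c(k+2)/\gamma^2\rceil,\qquad
 L_f=gh,\qquad B=2^{\lceil\nu/L_f\rceil}.
\]
Let $\mathcal A$ be the set of $B$ equally spaced points from $\frac12$ to $1$,
with spacing $\zeta=1/(2B-2)$. Each of the $L_f$ coordinates of a vector in
$\mathcal A^{L_f}$ encodes $\lceil\nu/L_f\rceil$ Boolean variables. Partition
the coordinates into groups $E_1,\dots,E_g$ of size $h$.

Let $\chi$ be the concave piecewise linear interpolant of $2\sqrt x$ at the
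points $a^2$, $a\in\mathcal A$. If $\sqrt x$ lies between consecutive points
$a<a'$ of $\mathcal A$, then
\begin{equation}\label{eq:chi}
 2\sqrt x-\chi(x)=\frac{2(\sqrt x-a)(a'-\sqrt x)}{a+a'}
 \ge\operatorname{dist}(\sqrt x,\mathcal A)^2 .
\end{equation}
Use variables $x_l\in[\frac14,1]$ for $l\le L_f$ and $z_i\in[0,1]$ for $i\le g$.
For a vector $a$ with entries in $\mathcal A$, put
$\Lambda_i(a)=\sum_{l\in E_i}(x_l/a_l+a_l)-2hz_i$. Define $\mathcal P$ by two
families of constraints.
\begin{enumerate}
\item For each group, $2hz_i\le\sum_{l\in E_i}\chi(x_l)$. This is a system of
$(B-1)^h$ linear inequalities.
\item For each clause, let $Y$ index the at most $k$ groups that hold its
variables. For each choice $a$ of values on these groups that falsifies the
clause, impose $\sum_{i\in Y}\Lambda_i(a)\ge\zeta^2$.
\end{enumerate}
Points with $z=0$ are feasible, so $\mathcal P$ is nonempty. Apply
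Lemma~\ref{lem:sim} with $y_l=x_l$ and $t=2h\sum_iz_i$.

If $a^\star$ encodes a satisfying assignment, take $x_l=(a_l^\star)^2$,
$\lambda_l=a_l^\star$, and $z_i=h^{-1}\sum_{l\in E_i}a_l^\star$. The first
family holds with equality. We have
$\Lambda_i(a)=\sum_{l\in E_i}(a_l^\star-a_l)^2/a_l$, and each falsifying $a$
differs from $a^\star$ in some coordinate. So the second family holds too. At
this point $\Phi=0$.

Now suppose the formula is unsatisfiable, and take any feasible point. Let $a_l$
be a point of $\mathcal A$ nearest to $\sqrt{x_l}$, and put
$d_i=\sum_{l\in E_i}2\sqrt{x_l}-2hz_i$. The first family and \eqref{eq:chi} give
$d_i\ge\sum_{l\in E_i}(\sqrt{x_l}-a_l)^2\ge0$. Hence
\[
 \Lambda_i(a)=d_i+\sum_{l\in E_i}(\sqrt{x_l}-a_l)^2/a_l\le3d_i .
\]
The assignment encoded by $a$ falsifies some clause, so the second family gives
$3\sum_id_i\ge\zeta^2$. Since $x_l/\lambda_l+\lambda_l\ge2\sqrt{x_l}$, we obtain
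$\Phi\ge\sum_id_i\ge\Delta:=\zeta^2/3$.

The number of coefficients, $p=L_f+g+1\le(1+\gamma)L_f$, does not depend on
$\nu$. Moreover
\[
 \Gamma\le\nu^{O(1)},\qquad \size\le2^{k\nu/g}\nu^{O(1)},\qquad
 1/\eps\le2^{2\nu/L_f}\nu^{O(1)} .
\]
We may take $c$ large enough that the construction itself also runs in time
$O((\size/\eps)^c)$. The total time is then at most $2^{e\nu}\nu^{O(1)}$, where
\[
 e=(1-\gamma)(1+\gamma)+c(k+2)/g\le1-\gamma^2/2 .
\]
This holds for every $k$, contrary to SETH.\qed

\paragraph{Proof of Theorem~\ref{thm:lower}(c).}
Take a Gap-ETH formula with $\nu$ variables and $m$ clauses. By padding, assume
that $\nu$ is a square and that each clause has exactly three literals, with
repetitions allowed. Write $\beta=x/\sqrt\nu$ with $x\in[-1,1]^\nu$. A positive
literal of variable $l$ has value $x_l$, and a negative one has value $-x_l$.
Define $\cB$ by requiring the three literal values of each clause to sum to at
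least $-1$. This polytope contains $0$ and lies in the unit ball.

Give each variable its own free nest. For each occurrence of variable $l$, add a
comparison inside nest $l$ with gap $-\beta_l$, and one between the singletons
with gap $3\beta_l/2$. Then $N=6m$, and we may take $A=\frac32$ and $R=1$, so
$\Gamma=3$. Since $0\le\phi(u)-\log2-u/2\le u^2/8$, the two comparisons together
have log-likelihood
\[
 -2\log2+\frac{\beta_l}2\Bigl(\frac1{\lambda_l}-\frac32\Bigr)-\varrho_l,
 \qquad 0\le\varrho_l\le\beta_l^2\le\frac1\nu .
\]
The middle term is at most $|\beta_l|/4$, with equality at one endpoint of
$[\frac12,1]$. Thus
\[
 \cL(\beta,\lambda)\le-\log2+\frac1{24m\sqrt\nu}\sum_{\text{occurrences}}|x_l| ,
\]
and for each $\beta$ some $\lambda$ attains this bound to within $1/(2\nu)$.

A satisfying assignment gives a feasible $x\in\{-1,1\}^\nu$, for which the sum
is $3m$. In the other case, take any feasible $x$. Its signs, with ties broken
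arbitrarily, falsify at least $\zeta m$ clauses. In each such clause the
constraint forces the three absolute values to sum to at most $1$. So the sum
over occurrences is at most $3m-2\zeta m$.

The two resulting bounds on $V^\star$ differ by $\zeta/(12\sqrt\nu)-1/(2\nu)$.
For large $\nu$, an $\eps$-optimal estimate with $\eps=\zeta/(24\sqrt\nu)$
therefore distinguishes the cases. A running time of
$2^{o(1/\eps^2)}\poly(\size)$ would be $2^{o(\nu)}$, contrary to Gap-ETH.\qed

\end{document}
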